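# Linear Bandits with Feature Feedback from Changing Users

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature feedback removes the ambient dimension $d$ from the regret of a linear bandit when one set of $k$ features explains every reward. We show that no common set is needed. Each round may bring a new, adversarially chosen user with her own $k$ relevant features, who marks a random subset of them after the action is chosen. For every symmetric marking rule we either determine the minimax regret with its leading constant, or show that it is linear. With $N$ actions and $T$ rounds, the regret in the first case is asymptotically $\sqrt{2\Gamma T\ln N}$, for an explicit $\Gamma$ that depends only on the rule. Complete marks give $\Gamma=k$. If each feature is marked independently with probability $p$, then $\Gamma$ is $(4/p-3)^k$ up to a factor polynomial in $k$. An algorithm that takes $O(Nk^2)$ time per round attains the rate with high probability against adaptive adversaries. The matching lower bound is built from secret sharing.

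## 1 Introduction

In a linear bandit, a learner repeatedly picks an action with a feature vector $x\in\mathbb R^d$ and receives a reward with mean $\langle x,\theta\rangle$. Regret grows polynomially with $d$, even when $\theta$ is sparse. Oswal, Bhargava and Nowak (2019) proposed letting the user also mark features that matter to her. If $\theta$ is fixed and $k$-sparse, and each relevant feature is marked with probability at least $p$, their algorithm FF-OFUL has regret $\tilde O(k\sqrt T+1/p^2)$ for every $d$.

In that result the marks serve to recover one support, after which the problem is an ordinary $k$-dimensional bandit. We ask what marks are worth when there is no small support to recover. The weight vector $\theta_t$ may change in every round. Each $\theta_t$ is $k$-sparse, but together they may use all $d$ features. A method that accumulates the marked features then ends up in dimension $d$.

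One would like to regress each reward on the features marked in that round alone. There are two obstacles.

1. The marks arrive after the action, so the learner cannot tailor its exploration to them.
2. Unmarked features bias the regression, and the learner cannot tell whether any feature went unmarked.

We give one estimator that overcomes both, and prove that its variance $\Gamma$ is the exact price of the problem. As $T\to\infty$ and then $N\to\infty$, the minimax regret is
$$(1+o(1))\sqrt{2\,\Gamma\,T\ln N}.$$
Three cases are shown below.

| How a user marks her features | $\Gamma$ |
|---|---|
| All of them | $k$ |
| All with probability $p$, otherwise none | $k/p$ |
| Each independently with probability $p$ | $k+\sum_{m=1}^k\binom km\binom{2m-2}{m-1}\left(\frac{1-p}{p}\right)^m$ |

If users never mark more than $k-1$ features, the regret is linear once $N\ge 6T$.

### 1.1 Motivating Application

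A news site chooses a lead article for a stream of anonymous visitors. Each visitor cares about a few topics, but the average visitor's weight vector is dense. After rating the article, a visitor may tick the topics she cares about.

Should the site ask everyone for some of their topics, or some visitors for all of them? Take $k=10$ and $p=1/2$. The second and third rows of the table collect the same expected number of marks. The second has $\Gamma=20$, and the third has $\Gamma=518{,}230$.

### 1.2 Definitions

There are $N\ge2$ actions. In round $t$ an adversary chooses feature vectors $x_t(a)\in\mathbb R^d$ for $a\in[N]$ and a vector $\theta_t$ such that
$$g_t(a)=\langle x_t(a),\theta_t\rangle\in[-1,1]\quad\text{for all }a.$$
The learner picks $A_t\in[N]$. It observes a reward $y_t\in[-1,1]$ with conditional mean $g_t(A_t)$, and a set of marks $I_t\subseteq[d]$. The regret is
$$R_T=\max_{a}\sum_{t=1}^T\big(g_t(a)-g_t(A_t)\big).$$
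Since $x_t$ may change, an action can also stand for a policy.

We call the function $a\mapsto x_t(a)_j$ the *column* of feature $j$. Our algorithms read only the marked columns, and only after acting. Our lower bounds use a fixed action set that the learner knows in full.

Let $R^*(N,T)$ be the minimax value of $\mathbb E R_T$ in the model of Section 2. The supremum is over all $d$, all noise laws, and all sequences fixed in advance.

### 1.3 Related Work

The closest work is Oswal et al. (2019), whose feedback model follows Poulis and Dasgupta (2017). For a single user their bound depends better on $p$ than ours and has no $\ln N$. Theorem 2 shows that neither advantage survives when users change.

Without marks, adversarial linear bandits admit regret $O(\sqrt{dT\ln N})$ (Bubeck, Cesa-Bianchi and Kakade, 2012). For $k$-sparse rewards on the standard basis, Bubeck, Cohen and Li (2018) obtain $O(\sqrt{kT\ln N}+N\ln T)$. We use their hybrid regularizer for the exact constant. Our order of limits is that of the classical result for experts (Cesa-Bianchi et al., 1997). Dasarathy, Gattani and Jain (2026) study a different kind of missing information, in which coordinates of the actions are masked.

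Structure that is revealed after acting appears in feedback graphs (Kocák et al., 2014) and in outcome-based feedback (Feng, Podimata and Syrgkanis, 2018). There the structure is revealed in full and the estimates have one sign. Our estimator extends the implicit exploration of Kocák et al. and Neu (2015) to signed linear structure that is only partly revealed.

Several other ingredients are borrowed. The update combines a variance bonus (Auer et al., 2002) with a soft truncation in the spirit of Catoni (2012). Reweighting a randomly truncated telescoping sum is a standard debiasing device (Rhee and Glynn, 2015). Inverting a subsampling step goes back to Goodman (1949) and underlies lossy population recovery, where a threshold at $p=1/2$ like that of Proposition 2 occurs (Polyanskiy, Suresh and Wu, 2017). The lower bound uses an integer variant of the secret sharing scheme of Shamir (1979).

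## 2 Model for Feature Feedback

**Assumption 1 (Sparsity per user).** Along with $\theta_t$, the adversary chooses a set $S_t\supseteq\operatorname{supp}(\theta_t)$ with $|S_t|\le k$.

The set $S_t$ holds the features that user $t$ might mention. It may contain irrelevant ones, and these may change in every round.

**Assumption 2 (Symmetric marks).** There is a known *marking rule* $M(i\mid r)$, $0\le i\le r\le k$. If $|S_t|=r$, a number $i$ is drawn from $M(\cdot\mid r)$, and $I_t$ is a uniformly random $i$-subset of $S_t$. Given the past and the adversary's choices, $I_t$ is independent of $(A_t,y_t)$.

Section 4.3 shows that regret can be linear if marks depend on the signs of the weights or on the action.

Call a rule *exhaustive* if $M(r\mid r)>0$ for all $r$. For such a rule and $1\le s\le k$, set $w_s(i)=0$ for $i<s$, and define the remaining weights by the triangular system
$$\sum_{i=s}^rM(i\mid r)\,w_s(i)=1,\qquad r=s,\dots,k.\tag{1}$$
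Thus $w_s(|I_t|)$ is the unbiased estimate of $\mathbf 1\{|S_t|\ge s\}$. Put
$$\Gamma_r=\sum_{i=0}^rM(i\mid r)\sum_{s\le i}w_s(i)^2,\qquad \Gamma=\max_{r\le k}\Gamma_r,\qquad W=\max_{s,i}|w_s(i)|.$$
By (1) and Jensen's inequality, $\Gamma_r\ge r$ and $W\ge1$. In the first two rows of the table, the nonzero weights are $1$ and $1/p$ respectively. The third row is computed next.

**Proposition 1.** *Suppose each feature of $S_t$ is marked independently with probability $p\in(0,1]$. Let $\beta=(1-p)/p$ and $\rho=4/p-3$. Then $W\le(2/p-1)^k$ and*
$$\Gamma=k+\sum_{m=1}^k\binom km\binom{2m-2}{m-1}\beta^m,\qquad k+\frac{\rho^k-1}{8\sqrt k}\le\Gamma\le k+\frac{\rho^k-1}{4}.$$

So $\Gamma$ is polynomial in $k$ exactly when $1-p=O((\ln k)/k)$. Note also that $\rho>1/p$ for $p<1$. The price therefore grows faster than $p^{-k}$, the waiting time for a complete set of marks.

## 3 Algorithm

We first describe the estimator in one round. The action $A$ is drawn from a distribution $P$ with full support, and $\gamma\ge0$ is a parameter. Write $\langle f,h\rangle_P=\sum_bP(b)f(b)h(b)$.

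Put the $i$ marked columns in uniformly random order and apply Gram–Schmidt in $\langle\cdot,\cdot\rangle_P$. This gives $e_1,\dots,e_i$, where $e_s=0$ if column $s$ lies in the span of the earlier ones. For $0\le s\le i$ define
$$K_s(a,b)=\sum_{l\le s}e_l(a)e_l(b),\qquad u_s^a(b)=\frac{K_s(a,b)}{1+\gamma K_s(a,a)},\qquad u^a=\sum_{s=1}^iw_s(i)\,(u_s^a-u_{s-1}^a).$$
The estimate and its variance proxy are
$$\hat g(a)=u^a(A)\,y+\gamma\,u^a(a),\qquad v(a)=\sum_{s=1}^iw_s(i)^2\big(u_s^a(a)-u_{s-1}^a(a)\big).\tag{2}$$

The weights correct for unmarked features. The parameter $\gamma$ replaces exploration: to evaluate $a$, we pretend that $a$ was also played with weight $\gamma$ and earned the largest possible reward.

**Lemma 1.** *Fix a user with $|S|=r$ and mean rewards $g$. Let $\omega$ be the ordered list of marks. For all $a$:*

1. $\mathbb E\hat g(a)\ge g(a)$, *and* $\sum_aP(a)\big(\mathbb E\hat g(a)-g(a)\big)\le2\gamma r$.
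2. $\mathbb E[\hat g(a)^2\mid\omega]\le(1+\gamma)v(a)$, $\ \gamma v(a)\le W^2$, *and* $\mathbb E\sum_aP(a)v(a)\le\Gamma_r$.
3. *If $\gamma=0$, then $\hat g$ is unbiased and* $|\hat g(a)|\le W/\sqrt{P(a)P(A)}$.

> **Algorithm 1: Feature Feedback Exponential Weights (FF-EW)**
>
> Input: $\eta>0$. Let $P_1$ be uniform. For $t=1,\dots,T$:
>
> 1. Play $A_t\sim P_t$ and observe $y_t$ and $I_t$.
> 2. Compute $\hat g_t$ and $v_t$ from (2), with $P=P_t$ and $\gamma=\eta$.
> 3. Set $X_t(a)=\eta\hat g_t(a)$ and $\sigma_t(a)=\eta^2(1+\eta)v_t(a)$.
> 4. Set $\Psi_t(a)=(1+\sigma_t(a))\big(X_t(a)+\sqrt{1+X_t(a)^2}\big)$ and $P_{t+1}(a)\propto P_t(a)\Psi_t(a)$.

A round takes $O(Nk^2)$ arithmetic operations, whatever the value of $d$.

## 4 Regret Analysis

This section states the results and explains the main argument. Complete proofs are in the appendices.

### 4.1 Regret Bound for Algorithm 1 (FF-EW)

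**Theorem 1.** *Let the rule be exhaustive, $\delta\in(0,1)$ and $\ell=\ln(3N/\delta)$. Run Algorithm 1 with $\eta=\min\{\sqrt{\ell/(2\Gamma T)},\,1/(5W^2)\}$. Against any adaptive adversary, with probability at least $1-\delta$,*
$$R_T\le8\sqrt{\Gamma T\ell}+15W^2\ell.$$

With complete marks the bound is $8\sqrt{kT\ell}+15\ell$. This is the usual rate for a $k$-dimensional problem, although the $k$ dimensions change in every round and are learned too late to act on.

Symmetry is not needed if users stay for a while.

**Corollary 1.** *Let $n=\lceil\ln(kT/\delta)/p\rceil$ divide $T$, and let $(x_t,\theta_t,S_t)$ be constant on consecutive blocks of $n$ rounds. In place of Assumption 2, suppose only that $I_t\subseteq S_t$ and that each $j\in S_t$ is marked with probability at least $p$, given the past and $A_t$. Then a learner who knows $n$ can ensure $R_T\le8\sqrt{nkT\ell}+15n\ell$ with probability at least $1-2\delta$.*

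*Proof.* Treat each block as one round of Algorithm 1 with the complete rule. Hold the action fixed, and feed the algorithm the first reward and the union of the marks. Compare this with an ideal run that is fed $S_t$. The two runs coincide except with probability $kT(1-p)^n\le\delta$. Apply Theorem 1 to the ideal run with horizon $T/n$, and multiply by $n$. ∎

### 4.2 The Exact Minimax Regret

Our main result shows that $\Gamma$ cannot be improved by any algorithm.

**Theorem 2.** *Fix a marking rule and let $q=\min_{1\le r\le k}M(r\mid r)$.*

*(a) If $q>0$, then*
$$\limsup_{T\to\infty}\frac{R^*(N,T)}{\sqrt{2\Gamma T\ln N}}\le1\ \text{ for every }N,\qquad \lim_{N\to\infty}\liminf_{T\to\infty}\frac{R^*(N,T)}{\sqrt{2\Gamma T\ln N}}=1.$$

*(b) If $qT\le1$ and $N\ge6T$, then $R^*(N,T)\ge T/16$. For a rule that is not exhaustive, this applies to every $T$.*

Both lower bounds use i.i.d. users, and they hold with $S_t=\operatorname{supp}(\theta_t)$. In (a), the actions and weight vectors can be taken in the unit ball, with $d=O(\ln N)$. The constant in this bound on $d$ depends on the rule and the desired accuracy, and it is very large. For $p<1/2$, an exponential price already appears in much smaller instances.

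**Proposition 2.** *For independent marks, there is a set of $N\le d$ actions in $\{\pm1\}^d$, with $\ln d=O(k\ln(2/p))$, on which the minimax regret is at least $\frac18\sqrt{\beta^kT/k}$ for all $T\ge N$.*

Hence, for fixed $p<1/2$, no bound of the form $\operatorname{poly}(k,\ln d,\ln N)\sqrt T$ is possible.

#### 4.2.1 Proof Sketch of Main Result

The ordered marks are a prefix of a random ordering of $S_t$. Along that ordering, the projection onto the user's columns is a sum of orthogonal rank-one pieces. Piece $s$ is visible when $|I_t|\ge s$, and (1) gives it mean weight one. The estimate is therefore unbiased, and orthogonality bounds its average second moment by $\Gamma$. Entropic mirror descent then has regret about $\ln N/\eta+\eta\Gamma T/2$.

**Lower bound.** We give each user $k$ random sign patterns $h_1,\dots,h_k$ on the actions. Her features are values of a polynomial whose coefficients encode these patterns at widely separated scales. Any $i$ features reveal $h_1,\dots,h_i$ and almost nothing about the other patterns. Their values also say nothing about how many features went unmarked.

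A user with $r$ features can base her rewards on $h_1,\dots,h_r$. We choose the coefficients by solving the transpose of (1). One hidden action then gains about $\epsilon\Gamma$ per round, while the learner receives about $\epsilon^2\Gamma/2$ nats per round. Finding that action takes $\ln N$ nats, so it stays hidden for $\epsilon$ up to $\sqrt{2\ln N/(\Gamma T)}$.

### 4.3 Marks That Are Not Symmetric

**Proposition 3.** *Let $d=N\ge2T$ be a power of two, and let every user have exactly one relevant feature.*

*(a) If that feature is only guaranteed to be marked with probability at least $p$, every learner has expected regret at least $(1-p)T/4$ on some instance.*

*(b) If it is always marked, but the user may add one false mark that depends on $A_t$, every learner has expected regret at least $T/4$ on some instance.*

So a lower bound on the marking probability suffices for returning users, by Corollary 1, but not for users seen once. The construction for (a) with $p=0$ also shows that sparsity per user, without marks, does not prevent linear regret.

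## 5 Conclusion

Feature feedback removes the dependence on $d$ even when no small set of features explains the rewards as a whole. The value of a symmetric marking rule is captured by one number, $\Gamma$, and complete explanations from a few users can be exponentially more useful than partial explanations from all of them.

We assumed that the rule is known, and the exact constant is asymptotic. We do not know whether regret $\operatorname{poly}(k,\ln d,\ln N)\sqrt T$ is possible for independent marks with fixed $p\in[1/2,1)$.

## Appendix A. Proof of Theorem 1

### A.1 Proof of Lemma 1

Generate $\omega$ as follows. Draw a uniformly random ordering of $S$, independently draw $i\sim M(\cdot\mid r)$, and keep the first $i$ elements. This has the correct law. Use the full ordering to define $e_s$, $K_s$ and $u_s^a$ for all $s\le r$, and let $\mathcal L_s$ be the span of the first $s$ columns.

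Fix $a$ and put $\langle f,h\rangle_a=\langle f,h\rangle_P+\gamma f(a)h(a)$. For $f\in\mathcal L_s$ we have $\langle K_s(a,\cdot),f\rangle_P=f(a)$, and so
$$\langle u_s^a,f\rangle_a=\frac{f(a)+\gamma K_s(a,a)f(a)}{1+\gamma K_s(a,a)}=f(a).\tag{3}$$

*Part 1.* Fix the ordering and average over $i$. By (1), the mean of $u^a$ is $\sum_{s\le r}(u_s^a-u_{s-1}^a)=u_r^a$. This function depends only on $\mathcal L_r$, and not on the ordering. Since $g\in\mathcal L_r$ and $\omega$ is independent of $(A,y)$, identity (3) gives
$$\mathbb E\hat g(a)=\langle u_r^a,g\rangle_P+\gamma u_r^a(a)=g(a)+\gamma u_r^a(a)\,(1-g(a)).$$
Now use $0\le u_r^a(a)\le K_r(a,a)$ and $\sum_aP(a)K_r(a,a)\le r$.

*Part 2.* Since $u_l^a\in\mathcal L_l$, identity (3) gives $\langle u_s^a,u_l^a\rangle_a=u^a_{\min(s,l)}(a)$. Hence the increments $u_s^a-u_{s-1}^a$ are orthogonal in $\langle\cdot,\cdot\rangle_a$, with squared norms $u_s^a(a)-u_{s-1}^a(a)$. It follows that $\|u^a\|_a^2=v(a)$. By Cauchy–Schwarz,
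$$\hat g(a)^2\le(1+\gamma)\big(u^a(A)^2+\gamma u^a(a)^2\big),$$
and averaging over $A$ gives the first claim.

The map $\kappa\mapsto\kappa/(1+\gamma\kappa)$ is increasing and $1$-Lipschitz on $[0,\infty)$. Therefore $\gamma v(a)\le W^2\gamma u_i^a(a)\le W^2$ and $v(a)\le\sum_sw_s(i)^2e_s(a)^2$. Averaging the latter over $a\sim P$ and over $i$ gives the bound $\Gamma_r$.

*Part 3.* Unbiasedness follows from Part 1. Bessel's inequality for the indicator of $a$ gives $K_i(a,a)\le1/P(a)$. For $\gamma=0$, Cauchy–Schwarz gives $|\hat g(a)|\le W\sqrt{K_i(a,a)K_i(A,A)}$. ∎

### A.2 One round of the update

Condition on the past and on the adversary's current choices. Fix $a$ and drop the indices. Since $\eta\le1/(5W^2)\le1/5$, Lemma 1 gives
$$\mathbb E[X^2\mid\omega]\le\sigma\le\eta(1+\eta)W^2\le\tfrac14.$$
Thus $m=\mathbb E[X\mid\omega]$ satisfies $|m|\le1/2$. The reciprocal of $X+\sqrt{1+X^2}$ is $-X+\sqrt{1+X^2}$, and $\sqrt{1+X^2}\le1+X^2/2$. As $\sigma$ is determined by $\omega$,
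$$\mathbb E[\Psi^{-1}\mid\omega]\le\frac{1-m+\sigma/2}{1+\sigma}\le1-m,\qquad \mathbb E[\Psi\mid\omega]\le(1+\sigma)\left(1+m+\tfrac\sigma2\right)\le1+m+\tfrac{17}8\sigma.$$

Let $Z=\sum_aP(a)\Psi(a)$ and $\bar g=\sum_aP(a)g(a)$. Average over $\omega$, and use Lemma 1 and $r\le\Gamma$:
$$\mathbb E\,\Psi(a)^{-1}\le e^{-\eta g(a)},\qquad \mathbb EZ\le1+\eta\bar g+2\eta^2\Gamma+\tfrac{17}{8}\cdot\tfrac65\,\eta^2\Gamma\le e^{\eta\bar g+4.55\eta^2\Gamma}.\tag{4}$$
Hoeffding's lemma also gives $\mathbb E\,e^{\eta(\bar g-g(A))}\le e^{\eta^2/2}$.

### A.3 Summing over rounds

Each of these three bounds defines a nonnegative supermartingale. By Markov's inequality and a union bound, with probability at least $1-\delta$ all of the following hold:
$$\eta\sum_tg_t(a)\le\sum_t\ln\Psi_t(a)+\ln\frac{3N}\delta\quad\text{for every }a,$$
$$\sum_t\ln Z_t\le\eta\sum_t\bar g_t+4.55\eta^2\Gamma T+\ln\frac3\delta,$$
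$$\eta\sum_t\big(\bar g_t-g_t(A_t)\big)\le\frac{\eta^2T}2+\ln\frac3\delta.$$
Since $P_{T+1}(a)\le1$, we also have $\sum_t\ln\Psi_t(a)\le\ln N+\sum_t\ln Z_t$. Adding the four inequalities gives $R_T\le3\ell/\eta+5.05\,\eta\Gamma T$. Substitute $\eta$ and use $3\sqrt2+5.05/\sqrt2<8$. ∎

## Appendix B. Proof of Theorem 2

We prove the upper bound, reduce the lower bound to hiding one action, and then construct the users who hide it.

### B.1 The upper bound

Fix $N$ and let $T$ be large. Set
$$\eta=\sqrt{\frac{2\ln N}{\Gamma T}},\qquad\lambda=T^{1/3},\qquad\nu=T^{-2/3},\qquad\phi(x)=\frac{x\ln x}{\eta}-\lambda\ln x.$$
Let $\mathsf D$ be the Bregman divergence of $P\mapsto\sum_a\phi(P(a))$, and let $\Delta$ be the set of distributions with all entries at least $\nu$. Start from the uniform $P_1$, play $A_t\sim P_t$, compute $\hat g_t$ with $\gamma=0$, and set
$$P_{t+1}=\arg\max_{P\in\Delta}\ \{\langle P,\hat g_t\rangle-\mathsf D(P,P_t)\}.$$
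For $U\in\Delta$, first-order optimality gives
$$\langle U-P_{t+1},\hat g_t\rangle\le \mathsf D(U,P_t)-\mathsf D(U,P_{t+1})-\mathsf D(P_{t+1},P_t).$$
Summing over $t$,
$$\sum_t\langle U-P_t,\hat g_t\rangle\le \mathsf D(U,P_1)+\sum_t\big[\langle P_{t+1}-P_t,\hat g_t\rangle-\mathsf D(P_{t+1},P_t)\big].\tag{5}$$

We bound the bracket one coordinate at a time. Let $x=P_t(a)$ and $\hat g=\hat g_t(a)$. We have $x\phi''(x)=1/\eta+\lambda/x\ge2\sqrt{\lambda/(\eta x)}$, and Lemma 1 gives $|\hat g|\le W/\sqrt{x\nu}$. Hence
$$|\hat g|\le\kappa\,x\phi''(x),\qquad\text{where }\kappa=\frac W2\sqrt{\frac\eta{\lambda\nu}}=O(T^{-1/12}).$$

On $(0,(1+2\kappa)x]$ we have $\phi''\ge\phi''(x)/(1+2\kappa)^2$. Once $(1+2\kappa)^2\le2$, the concave function
$$x'\mapsto(x'-x)\hat g-\big[\phi(x')-\phi(x)-\phi'(x)(x'-x)\big]$$
therefore has nonpositive derivative at $(1+2\kappa)x$. Its supremum over $x'>0$ is its supremum over that interval, which is at most
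$$\frac{(1+2\kappa)^2\hat g^2}{2\phi''(x)}\le(1+2\kappa)^2\,\frac\eta2\,x\hat g^2.$$
By Lemma 1, the bracket in (5) has expectation at most $(1+2\kappa)^2\eta\Gamma/2$.

Let $U$ put mass $\nu$ on each action other than the best one. Then $\mathsf D(U,P_1)\le(\ln N)/\eta+\lambda N\ln(1/\nu)$. Since $\hat g_t$ is unbiased,
$$\mathbb ER_T\le\frac{\ln N}\eta+(1+2\kappa)^2\frac{\eta\Gamma T}2+\lambda N\ln\frac1\nu+2N\nu T=(1+o(1))\sqrt{2\Gamma T\ln N}.$$

### B.2 Hiding one action

A *$(B,G,V)$-family* consists of a fixed action set and a random tuple $(S,\theta^1,\dots,\theta^N)$ with finitely many values, where $|S|\le k$ and each $\theta^z$ is supported in $S$. Write $m_z(a)=\langle x(a),\theta^z\rangle$, and let $I$ be the marks drawn from $S$. We require $|m_z(a)|\le B$ always, and for all $a\ne z$,
$$\mathbb Em_z(z)-\mathbb Em_z(a)\ge G>0,\qquad\mathbb E\big[\mathbb E[m_z(a)\mid I]^2\big]\le V.$$

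**Lemma 2.** *Suppose a $(B,G,V)$-family exists. Let $0<\epsilon<1/B$, $n\in[T]$, $\alpha\in(1,2]$ and*
$$D=\frac{\epsilon^2\big(TV+(n-1)B^2\big)}{2(1-\epsilon B)}.$$
*Then the minimax regret on its action set is at least*
$$\epsilon G\,(T-n+1)\left[1-\Big(\frac{e^{\alpha D}T}{nN}\Big)^{1-1/\alpha}\right].$$

*Proof.* Under $\mathbb P_z$, the users are i.i.d. copies of $(S,\epsilon\theta^z)$ and the rewards are $\pm1$. Under $\mathbb P_0$, the weight vector is zero instead. The marks have the same law in all cases. Let $\bar m_z(a,I)=\mathbb E[m_z(a)\mid I]$.

Let $E_z$ be the event that $z$ is played at least $n$ times. At most $T/n$ of these events occur, so some $z$ has $\mathbb P_0(E_z)\le T/(nN)$. Fix this $z$, and let $\tau$ be the round of its $n$-th play, or $T+1$ if there is none. Then
$$\mathbb P_z(E_z)=\mathbb E_0[\Lambda\mathbf 1_{E_z}],\qquad\Lambda=\prod_{t<\tau}\big(1+\epsilon\,\bar m_z(A_t,I_t)\,y_t\big).$$

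For $|x|\le\epsilon B$, Taylor's theorem gives
$$(1+x)^\alpha\le1+\alpha x+\frac{\alpha(\alpha-1)}{2(1-\epsilon B)}x^2.$$
Under $\mathbb P_0$, the reward is an independent fair sign. Given the past and $A_t$, the second moment of $\bar m_z(A_t,I_t)$ is at most $V$ if $A_t\ne z$, and at most $B^2$ otherwise. These bounds sum to at most $TV+(n-1)B^2$ over $t<\tau$. The resulting supermartingale gives $\mathbb E_0\Lambda^\alpha\le e^{\alpha(\alpha-1)D}$. By Hölder's inequality,
$$\mathbb P_z(E_z)\le\big(e^{\alpha D}\,\mathbb P_0(E_z)\big)^{1-1/\alpha}.$$

The current user is independent of $A_t$, so each play of $a\ne z$ loses at least $\epsilon G$ against $z$ in expectation. Outside $E_z$ there are at least $T-n+1$ such plays. This bounds the regret averaged over sequences of users, and hence the regret on some fixed sequence. ∎

### B.3 Secret-shared features

Let $\mu$ be a distribution on $[k]$. Let $b_s(r)$, for $s,r\in[k]$, be real numbers with $b_s(r)=0$ when $s>r$. Draw $r\sim\mu$ and $i\sim M(\cdot\mid r)$, and set $\bar b_s(i)=\mathbb E[b_s(r)\mid i]$. Define
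$$B_0=\max_r\sum_s|b_s(r)|,\qquad G_0=\mathbb E\sum_sb_s(r),\qquad V_0=\mathbb E\sum_{s\le i}\bar b_s(i)^2.$$

**Lemma 3.** *For every $\xi\in(0,G_0)$ there is a constant $C$ such that, for every $N\ge2$, a $(B_0+\xi,\,G_0-\xi,\,V_0+\xi)$-family exists with $d\le C\ln N$.*

*Proof.* Let $L$ and $Q$ be large integers. Constants in $O(\cdot)$ may depend on $k$, $b$ and $L$, but not on $Q$ or $N$.

**Features.** Let $H=\lceil L^2\ln N\rceil$. Choose maps $\varphi_1,\dots,\varphi_H:[N]\to[L]$ such that any two actions collide under at most $2H/L$ of them. Random maps fail for a given pair with probability at most $e^{-2H/L^2}\le N^{-2}$, so such maps exist.

For $s\in[k]$, draw independent uniform vectors $h_s\in\{\pm1\}^L$ and $U_s\in\{1,\dots,Q^{2(k-s)+1}\}^L$. Put
$$C_s=Q^{2(k-s)+2}h_s+U_s,\qquad F(X)=\sum_{s=1}^kC_sX^{s-1}.$$
There is one feature for each triple $(l,j,f)$, where $l\in[H]$, $j\in[k]$, and $f\in\mathbb Z^L$ is a possible value of $F(j)$. Its column is $a\mapsto f(\varphi_l(a))$. For fixed $L$ and $Q$, the number of features is at most a constant times $\ln N$.

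A user independently draws a uniform $l$, a polynomial $F$, and a uniform $r$-subset $J\subseteq[k]$ with $r\sim\mu$. Her set is
$$S=\{(l,j,F(j)):j\in J\}.$$

**What a set of features determines.** For any $J'\subseteq[k]$ of size $n$, divide $F$ by the monic integer polynomial $\prod_{j\in J'}(X-j)$. The remainder has coefficients
$$C_s^{J'}=C_s+\sum_{s'>n}c^{J'}_{ss'}\,C_{s'}=C_s+O(Q^{2(k-n)}),\qquad s\le n,\tag{6}$$
where the $c^{J'}_{ss'}$ are integers bounded in terms of $k$. By Lagrange interpolation, $(C_s^{J'})_{s\le n}$ and $(F(j))_{j\in J'}$ are linear functions of each other.

**Rewards.** It follows that
$$m_z(a)=\sum_{s\le r}b_s(r)\,h_s(\varphi_l(z))\;Q^{-2(k-s)-2}\,C_s^J(\varphi_l(a))$$
is a linear combination of the columns in $S$. This defines $\theta^z$. By (6),
$$m_z(a)=\sum_sb_s(r)Y_s+O(1/Q),\qquad\text{where }Y_s=h_s(\varphi_l(z))\,h_s(\varphi_l(a)).$$
If $\varphi_l(a)=\varphi_l(z)$, every $Y_s$ equals $1$. Otherwise the $Y_s$ are independent fair signs. Hence, for $a\ne z$,
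$$|m_z|\le B_0+O(1/Q),\qquad\mathbb Em_z(z)-\mathbb Em_z(a)\ge G_0-2B_0/L+O(1/Q).$$

**Secrecy.** Fix $a\ne z$. Let $J'\subseteq J$ be the marked indices and $i=|J'|$. The marks are a function of
$$\mathcal O=\big(l,\ J',\ (C_s^{J'})_{s\le i}\big).$$
By Jensen's inequality it suffices to bound the second moment of $\mathbb E[m_z(a)\mid\mathcal O]$.

The pair $(r,J')$ is independent of $(l,F)$, and given $(r,i)$ the set $J'$ is a uniform $i$-subset of $[k]$. So the law of $r$ given $(l,F,J')$ depends only on $i$, and
$$\mathbb E[m_z(a)\mid\mathcal O]=\sum_s\bar b_s(i)\,\mathbb E[Y_s\mid\mathcal O]+O(1/Q).\tag{7}$$

Condition on $J'$ and on a value of $l$ with $\varphi_l(a)\ne\varphi_l(z)$. By Jensen's inequality, the sum of the terms $s\le i$ in (7) has second moment at most $\sum_{s\le i}\bar b_s(i)^2$.

For the other terms, condition further on $(h_s,U_s)_{s>i}$. By (6), $(C_s^{J'})_{s\le i}$ is $(C_s)_{s\le i}$ shifted by a fixed integer vector with entries $O(Q^{2(k-i)})$. Each entry of $C_s$, $s\le i$, contains an independent summand that is uniform on at least $Q^{2(k-i)+1}$ consecutive integers. The shift therefore changes the law by $O(1/Q)$ in total variation.

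The unshifted law does not depend on $(h_s,U_s)_{s>i}$, and $Y_s$ has mean zero. So for $s>i$ and every function $|f|\le1$,
$$\mathbb E[Y_s\,f(\mathcal O)\mid l,J']=O(1/Q).$$
Taking $f=\mathbb E[Y_s\mid\mathcal O]$ shows that each term $s>i$ in (7) has second moment $O(1/Q)$.

A collision has probability at most $2/L$. Altogether,
$$\mathbb E\big[\mathbb E[m_z(a)\mid\mathcal O]^2\big]\le V_0+2B_0^2/L+O(Q^{-1/2}).$$
Choose $L$ and then $Q$ so that all the errors are below $\xi/2$. A small perturbation of each $\theta^z$ then makes its support exactly $S$. ∎

### B.4 Proof of main result

*Part (a).* The upper bound was proved in B.1. Let $\mu$ have full support, and put $\pi(i)=\sum_r\mu(r)M(i\mid r)$. For each $s$, solve
$$\sum_{r=i}^k\mu(r)M(i\mid r)\,b_s(r)=\pi(i)\,w_s(i),\qquad i=s,\dots,k.\tag{8}$$
This system is triangular with nonzero diagonal. It says that $\bar b_s(i)=w_s(i)$ for $i\ge s$, so $V_0=\sum_r\mu(r)\Gamma_r$. By (1), $\mathbb E[w_s(i)\mid r]=1$ whenever $b_s(r)\ne0$. Therefore
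$$G_0=\sum_s\mathbb E[b_s(r)w_s(i)]=\sum_s\mathbb E[\bar b_s(i)w_s(i)]=\sum_s\mathbb E\,w_s(i)^2=V_0.$$

Let $\mu$ concentrate on a maximizer of $\Gamma_r$, and take $\xi$ small. Lemma 3 then gives families whose parameters $(B,G,V)$ do not depend on $N$, with $G/\sqrt V$ as close to $\sqrt\Gamma$ as we wish.

Apply Lemma 2 with $n=\lceil T/\ln N\rceil$ and $\epsilon=\alpha^{-1}\sqrt{2\ln N/(VT)}$. As $T\to\infty$,
$$\frac{e^{\alpha D}T}{nN}\to e^{B^2/(\alpha V)}\,N^{1/\alpha-1}\ln N,$$
and this limit tends to $0$ as $N\to\infty$. Hence
$$\liminf_{N\to\infty}\liminf_{T\to\infty}\frac{R^*(N,T)}{\sqrt{2T\ln N}}\ge\frac G{\alpha\sqrt V}.$$
Let $\alpha\downarrow1$. The action set does not depend on $T$, and $\epsilon\to0$. So after rescaling, the actions and weight vectors lie in the unit ball for large $T$.

*Part (b).* Let $\mu$ be the point mass at an $r$ with $M(r\mid r)=q$. Set $b_r(r)=1$ and all other coefficients to zero. Then $B_0=G_0=1$ and $V_0=q\le1/T$, so Lemma 3 gives a $(2,\frac12,\frac2T)$-family. Apply Lemma 2 with $\epsilon=1/4$, $n=1$ and $\alpha=2$. Then $D=1/8$, and the regret is at least
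$$\frac T8\Big(1-\sqrt{e^{1/4}/6}\Big)\ge\frac T{16}.\qquad∎$$

## Appendix C. Proofs of the Propositions

### C.1 Proof of Proposition 1

Let $\psi(\zeta)=\zeta/p-\beta$, so that $\psi(1)=1$. For $i\sim\mathrm{Bin}(r,p)$ we have $\mathbb E\psi^i=(1-p+p\psi)^r=\zeta^r$. Writing $[\zeta^l]$ for a coefficient, the solution of (1) is therefore
$$w_s(i)=\sum_{l\ge s}[\zeta^l]\,\psi^i,\qquad\text{that is,}\qquad\sum_{s\ge1}w_s(i)\,\zeta^{s-1}=\frac{1-\psi^i}{1-\zeta}.$$
In particular $|w_s(i)|\le(1/p+\beta)^i\le(2/p-1)^k$.

For $|\zeta|=1$, a direct computation gives $1-p+p|\psi|^2=1+\beta|1-\zeta|^2$. Hence
$$\mathbb E|1-\psi^i|^2=|1-\zeta^r|^2+(1+\beta|1-\zeta|^2)^r-1.$$
Divide by $|1-\zeta|^2$ and average over the unit circle. By Parseval's identity the left side becomes $\Gamma_r$, the first term on the right becomes $r$, and $|1-\zeta|^{2m-2}$ has mean $\binom{2m-2}{m-1}$. Thus
$$\Gamma_r=r+\sum_{m=1}^r\binom rm\binom{2m-2}{m-1}\beta^m,$$
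which increases with $r$. The two bounds follow from $4^m/(8\sqrt m)\le\binom{2m-2}{m-1}\le4^m/4$ and $\rho=1+4\beta$. ∎

### C.2 Proof of Proposition 2

Let $B=2k(2/p)^{2k}$, and let $N=2^m$ satisfy $11B^2\le N<22B^2$. Identify the actions with $\mathbb F_2^m$ and put $\chi_u(a)=(-1)^{u\cdot a}$. Use $d=kN$ features $(u,j)\in\mathbb F_2^m\times[k]$, where $(u,j)$ has column $\chi_u$.

Let $\mu$ be uniform on $[k]$, and let $b_1$ solve (8) for $s=1$. Since $\psi(1-p+pX)=X$, the solution is
$$b_1(r)=k\sum_{i\ge r}\pi(i)\,w_1(i)\,[\zeta^r]\psi^i,$$
and so $|b_1(r)|\le B/2$.

A user draws a uniform $u$ and a uniform $r$-subset $J\subseteq[k]$ with $r\sim\mu$. Set $S=\{u\}\times J$ and $m_z(a)=b_1(r)\chi_u(z)\chi_u(a)$. For $a\ne z$ we have $\mathbb Em_z(a)=0$ and $\mathbb E[m_z(a)\mid I]=w_1(i)\chi_u(a+z)$, including when $i=0$. As in B.4, $\mathbb Em_z(z)=\mathbb Ew_1(i)^2$. Since $w_1(i)=1-(-\beta)^i$, this is a $(B,V,V)$-family with
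$$V=\frac1k\sum_{r=1}^k(1+\beta^r),\qquad\max\{1,\beta^k/k\}\le V\le B^2/4.$$

Apply Lemma 2 with $\alpha=2$, $\epsilon=1/(2\sqrt{VT})$ and $n=\lceil TV/B^2\rceil$. For $T\ge N$ we have $\epsilon B\le1/2$, $D\le1/2$, $T-n+1\ge T/2$ and $T/(nN)\le1/11$. Since $\sqrt{e/11}<1/2$, the regret is at least $\sqrt{VT}/8$. ∎

### C.3 Proof of Proposition 3

Use the $N$ columns $\chi_u$, $u\in\mathbb F_2^m$. In instance $z$, each user independently draws a uniform $u$ and a sign $\tau$. Her only relevant feature is $u$, and her reward is $y=\tau\chi_u(z)\chi_u(a)$. Action $z$ has mean reward $\mathbb E\tau$, and every other action has mean zero.

In both parts we arrange that the feedback at any $a\ne z$ has a fixed law that does not depend on $z$. A learner fed that law in every round plays some action $z$ with probability at most $T/N\le1/2$. In instance $z$ it therefore never plays $z$ with probability at least $1/2$, and its regret is at least $T\,\mathbb E\tau/2$.

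*(a)* Let $\Pr(\tau=1)=1/(1+p)$. The user marks $u$ with probability $p$ if $\tau=1$, and always if $\tau=-1$. Given a mark, $\tau$ is a fair sign independent of $u$, and so is $y$. Given no mark, $y=\chi_u(a+z)$ is a fair sign. Finally, $\mathbb E\tau=(1-p)/(1+p)\ge(1-p)/2$.

*(b)* Let $\Pr(\tau=1)=3/4$, so that $\mathbb E\tau=1/2$. For $a\ne z$, consider independent uniform $u_1,u_2\in\mathbb F_2^m$ and a fair sign $y$. Put $\tau_j=y\chi_{u_j}(a+z)$, and let $j^*$ be a uniformly chosen maximizer of $\tau_j$.

The signs $\tau_1,\tau_2,y$ are independent and fair. So $\Pr(\tau_{j^*}=1)=3/4$, and $u_{j^*}$ is uniform given $(\tau_1,\tau_2,j^*)$. Thus $(u_{j^*},\tau_{j^*})$ has the law of $(u,\tau)$.

Let the user draw her false mark from the conditional law of $u_{3-j^*}$ given $(u_{j^*},\tau_{j^*})=(u,\tau)$. The feedback is then distributed as $(\{u_1,u_2\},y)$, whose law does not depend on $z$. ∎
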